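# Fair and Private Randomized Classifiers with Many Groups: Optimal Risk Bounds Free of the Smallest Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gibbs posterior of Oneto, Donini, Pontil and Shawe-Taylor, which weights classifiers by their empirical risk plus $\lambda$ times their empirical unfairness, at inverse temperature $\gamma$. Its known risk bounds deteriorate when the smallest group shrinks or the number of groups grows. We prove that the risk generalizes at the optimal rate $O(\gamma(1+\lambda)/n+\sqrt{\ln(1/\delta)/n})$. For two groups, this holds for all values of the parameters. For any number of possibly overlapping groups and any convex Lipschitz fairness measure, it holds once the privacy parameter is below an absolute constant and the groups have at least logarithmic size. For the largest disparity between disjoint groups we also remove every condition on the group sizes. The resulting bound holds in expectation and has an additional factor $\ln n$, which we show to be necessary.

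*Keywords:* Algorithmic Fairness, Generalization, Gibbs Posterior, PAC-Bayes, Algorithmic Stability, Differential Privacy

## 1. Introduction

Drawing a classifier from a Gibbs posterior is a basic form of randomized learning. It is central to the PAC-Bayes (PB) theory [2–4], and it coincides with the exponential mechanism of Differential Privacy (DP) [5]. Since privacy implies generalization [6, 7], the same randomness protects individuals and limits overfitting.

Group fairness asks that a classifier behave similarly on different parts of a population, as in Equal Opportunity (EOp) [8]. It can be imposed during training [9], also under privacy constraints [10]. When several sensitive attributes are combined, the groups become numerous and small [11].

Oneto, Donini, Pontil and Shawe-Taylor [1] added a fairness penalty to the Gibbs posterior. For two groups, they bounded the generalization gaps of the risk and of the fairness through PB, Algorithmic Stability (AS), and DP. Let $n$ be the sample size and $m$ the size of the smallest group. In their sharpest risk bound [1, Theorem 3], the penalty contributes a term of order $\gamma\lambda/\sqrt{nm}$.

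Later work gave information-theoretic [12] and tighter PB [13] fairness bounds for general learners. These contain an information or divergence term that must still be controlled. For Gibbs posteriors, parameter-explicit bounds were sharpened in [14] and by Maurer [15]. Maurer's theorem covers non-additive objectives and is, to our knowledge, the closest result to ours. Applied directly, it charges $\gamma\lambda/m$ for the penalty. Applied to each of $k$ disjoint groups in turn, it charges $k\gamma\lambda/n$.

We show that the correct charge is $\gamma\lambda/n$. For bounded $k$ this order is within reach of [15], as just explained, so the main advance is the removal of $k$ and $m$ together. First, we prove a fully empirical high-probability bound for overlapping groups and general convex fairness measures. Second, we show that the groups share a single overfitting budget of order $\gamma(1+\lambda)$. Third, we treat groups so small that the privacy and uniform stability guarantees are vacuous. Finally, we give matching lower bounds.

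The reason for the gain is that, although any one observation may move the penalty by about $1/m$, convexity limits the total amount by which the observations can individually decrease it. One-sided conditions of this kind come from the concentration theory of convex and self-bounding functions [16]. We combine them with exchangeable pairs [17] and with conditioning on the output, as in [7, 15]. For small groups we use on-average stability in total variation, whose link to generalization is known [18, 19]. Our bound on this stability borrows from parallel composition [20] and from the counting of critical variables in [21].

Section 2 fixes the notation, which Table 1 summarizes. Section 3 states the results and Section 4 concludes. Appendix A recalls earlier bounds and Appendix B contains the proofs.

Table 1: Abbreviations and Symbols

| Symbol | Description |
|---|---|
| RC | Randomized (Gibbs) Classifier, redrawn for each prediction |
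| RLA | Randomized Learning Algorithm, which outputs a single draw |
| $k$, $n_g$, $m$ | Number of cells, sample size of cell $g$, smallest such size |
| $R$, $\widehat R$ | True and empirical risk |
| $F$, $\widehat F$ | True and empirical unfairness |
| $\Lambda$ | The product $\gamma\lambda$ |

## 2. Preliminaries

Let $d=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mu$ on $\mathcal Z=\mathcal X\times\mathcal S\times\{-1,+1\}$, and let $d^{\setminus i}$ be $d$ without $z_i$. Let $\mathcal H$ be a set of real-valued classifiers with a reference probability measure $\pi$. All functions and sets are assumed measurable. For a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, put
$$R(h)=\mathbb E\,\ell(h,z),\qquad \widehat R(h)=\frac1n\sum_i\ell(h,z_i).$$

Fairness compares *cells* $C_1,\dots,C_k\subseteq\mathcal Z$ of masses $p_g=\mu(C_g)>0$. Let $n_g$ be the number of sample points in $C_g$, and let $m=\min_g n_g$. Given $\phi:\mathcal H\times\mathcal Z\to[0,1]$, define
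$$r_g(h)=\mathbb E[\phi(h,z)\mid z\in C_g],\qquad \widehat r_g(h)=\frac1{n_g}\sum_{i:\,z_i\in C_g}\phi(h,z_i),$$
with $\widehat r_g=0$ if $n_g=0$. For EOp, $C_g$ consists of the positive examples of group $g$, and $\phi$ is the hard loss $\ell_H(h,z)=\mathbb 1\{yh(x)\le0\}$.

The unfairness is $F=\Phi(r_1,\dots,r_k)$, and its empirical version is $\widehat F=\Phi(\widehat r_1,\dots,\widehat r_k)$. Throughout, $\Phi:\mathbb R^k\to\mathbb R$ is convex and satisfies
$$|\Phi(a)-\Phi(b)|\le2\|a-b\|_\infty .$$
Hence its subgradients have $\ell_1$ norm at most $2$. The main example is the largest disparity
$$\Phi_{\max}(a)=\max_g a_g-\min_g a_g,$$
which for $k=2$ is the measure in the theorems of [1]. Their $k$-group measure, the mean absolute deviation, also qualifies. Demographic parity and equal odds correspond to other choices of the cells, $\phi$ and $\Phi$.

For $\gamma,\lambda\ge0$ and $\Lambda=\gamma\lambda$, the posterior of [1] is
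$$Q_d(dh)\propto e^{-\gamma\widehat R(h)-\Lambda\widehat F(h)}\,\pi(dh).\tag{1}$$
The RLA outputs one draw $h\sim Q_d$. For the RC $G_{Q_d}$, the quantities $R,\widehat R,r_g,\widehat r_g$ are averaged over $Q_d$, and $\Phi$ is applied to the averages. We write $f$ for either the output of the RLA or the RC. Probabilities are over the sample and, for the RLA, over the draw.

Suppose that two samples differ in one point and both have at least $m$ points in every cell. Then each $\widehat r_g$ changes by at most $1/m$. The two posteriors are therefore within a factor $e^\epsilon$ of each other, where
$$\epsilon=\frac{2\gamma}{n}+\frac{4\Lambda}{m}.\tag{2}$$
This is the usual privacy guarantee of (1) [1, 5]. We do not modify the algorithm, so the guarantee is retained.

## 3. Fair and Private Randomized Learning with Many Groups

Table 2 compares the risk bounds. In the rows taken from earlier work, the cell sizes are treated as fixed.

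Table 2: Order of the bound on $|R-\widehat R|$ at fixed confidence.

| Result | Scope | Bound |
|---|---|---|
| PB [1, Thm. 3] | $k=2$ | $\frac\gamma n+\frac{\Lambda}{\sqrt{nm}}+\sqrt{\frac{\ln n}{n}}$ |
| AS [1, Thm. 6] | $k=2$ | $\frac{1+\gamma}{\sqrt n}+\frac{\Lambda\sqrt n}{m}$ |
| DP [1, Thm. 9] | $k=2$, $\epsilon=O(n^{-1/2})$ | $\frac1{\sqrt n}$ |
| [15] | any $k$ | $\frac\gamma n+\frac\Lambda m+\frac1{\sqrt n}$ |
| [15], cell by cell | disjoint cells | $\frac{\gamma+k\Lambda}{n}+\sqrt{\frac{k\ln k}{n}}$ |
| **Theorem 1** | $k=2$, or any $k$ with $m\gtrsim\Lambda+\ln k$ | $\frac{\gamma+\Lambda}{n}+\frac1{\sqrt n}$ |
| **Theorem 3** | $\Phi_{\max}$, disjoint cells of any sizes, $k\le n$ | $\frac{\gamma+\Lambda\ln n}{n}+\frac1{\sqrt n}$ |

### 3.1. Fair and Private Randomized Classifiers and Learning Algorithms

We begin with the main result, in which the cells may overlap.

**Theorem 1.** *Let $\delta\in(0,1)$. Let $n_{\rm s}$ be the number of sample points that lie in some cell with $n_g<40\Lambda+16\ln(2k/\delta)$. For the RC and for the RLA, with probability at least $1-\delta$,*
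$$|R(f)-\widehat R(f)|\le\frac{4\gamma+64\Lambda+n_{\rm s}}{n}+2\sqrt{\frac{\ln(8/\delta)}{n}}.\tag{3}$$

The proof is in Appendix B.1.

For $k=2$ we always have $n_{\rm s}\le80\Lambda+32\ln(4/\delta)$. Thus, in the setting of [1], the gap is
$$O\left(\frac{\gamma(1+\lambda)}{n}+\sqrt{\frac{\ln(2/\delta)}{n}}\right)$$
for all parameters and group sizes. The rate $n^{-1/2}$ persists until $\gamma$ and $\gamma\lambda$ reach $\sqrt n$, and the gap vanishes whenever both are $o(n)$.

For general $k$, we have $n_{\rm s}=0$ as soon as $\epsilon\le1/20$ in (2) and $m\ge32\ln(2k/\delta)$. As an example, take about $\sqrt n$ groups of size about $\sqrt n$, with $\lambda=1$ and $\gamma$ a small multiple of $\sqrt n$. Neither bound derived from [15] tends to zero, whereas (3) is $O(n^{-1/2})$.

The same method controls the group rates.

**Theorem 2.** *Let the cells be disjoint, and condition on their sizes. Let $J$ be a nonempty set of cells with $n_g\ge\max\{1,10\Lambda\}$, and put $n_J=\sum_{g\in J}n_g$. For the RC and for the RLA, with probability at least $1-\delta$,*
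$$\sum_{g\in J}\frac{n_g}{n_J}\,|r_g(f)-\widehat r_g(f)|\le\frac{4\gamma}n+\frac{8\Lambda}{n_J}+\sqrt{\frac{|J|\ln2+\ln(1/\delta)}{2n_J}}.\tag{4}$$
*Moreover, whenever $m\ge1$, with probability at least $1-\delta$,*
$$|F(f)-\widehat F(f)|\le\frac{8\gamma}n+\frac{20\Lambda}m+\sqrt{\frac{2\ln(2k/\delta)}m}.\tag{5}$$

The proof is in Appendix B.2.

The order of (5) also follows from [15]. The new statement is (4). With $k$ cells of size $m$, the penalty may bias one cell by $\Lambda/m$, but it biases the average cell by only $O(\Lambda/(km))$. In particular, the mean absolute deviation of [1] then generalizes at rate $\gamma/n+\Lambda/(km)+m^{-1/2}$, whichever $\Phi$ is used for training.

### 3.2. Fair Randomized Learning with Arbitrarily Small Groups

When many cells have fewer than $\Lambda$ points, $n_{\rm s}$ can be as large as $n$, and a single observation can change the posterior almost completely. The posterior nevertheless remains stable on average. Below, $\mathrm{TV}$ is the total variation distance.

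**Theorem 3.** *There is an absolute constant $C$ with the following property. Let the cells be disjoint, $2\le k\le n$, and $\Phi=\Phi_{\max}$. For all $\mu,\pi,\gamma,\lambda$,*
$$\beta:=\mathbb E\,\mathrm{TV}(Q_d,Q_{d^{\setminus n}})\le C\,\frac{\gamma+\Lambda\ln n+\ln^2n}{n}.\tag{6}$$
*Furthermore, for the RC and for the RLA,*
$$\mathbb E|R(f)-\widehat R(f)|\le2\beta+\frac1{2\sqrt n},\qquad \mathbb E\sum_g\frac{n_g}n|r_g(f)-\widehat r_g(f)|\le2\beta+\frac12\sqrt{\frac kn}.\tag{7}$$

The proof is in Appendix B.3.

The risk bound involves neither the number nor the sizes of the groups. It tends to zero whenever $\gamma=o(n)$ and $\gamma\lambda=o(n/\ln n)$.

### 3.3. Optimality of the Rates

**Theorem 4.** *Consider EOp with $\Phi=\Phi_{\max}$, and write $G=G_{Q_d}$.*

*(a) Let $n\ge4$, $k\ge2$ and $\gamma\le n$, and prescribe any cell masses with sum at most one. There is a finite problem with these masses, $\ell=\ell_H$ and uniform $\pi$ such that, with probability at least $1-1/n$,*
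$$R(G)-\widehat R(G)\ge\frac{\gamma n_-/n+\min\{\Lambda,n_1\}}{5n}+\xi$$
*and, if $n_1\ge1$,*
$$F(G)-\widehat F(G)=r_1(G)-\widehat r_1(G)\ge\frac15\min\left\{1,\frac\gamma n+\frac\Lambda{n_1}\right\}.$$
*Here $n_-$ counts the negative examples, and $\xi$ is centered with variance at most $1/(16n)$.*

*(b) Fix $\alpha\in(1/2,1)$. For all large $n$ there is a finite problem with $k\le n$, the ramp loss and uniform $\pi$ such that, whenever $\Lambda=n^\alpha$, with probability at least $1-1/n$,*
$$R(G)-\widehat R(G)\ge\frac{1-\alpha}{50}\cdot\frac{\Lambda\ln n}{n}.$$

The proof is in Appendix B.4.

Part (a) shows that the dependence of (3) and (5) on $\gamma$ and $\lambda$ is optimal up to constants. Part (b), with $\lambda\ge1$, shows that the factor $\ln n$ in Theorem 3 is necessary. It also shows that $n_{\rm s}$ cannot simply be deleted from (3).

Part (a) further shows that a better prior cannot repair the PB argument of [1]. Let $\Lambda\le n_1$, and apply Theorem 5 of Appendix A to the first cell. For every data-independent prior $P$, with high probability,
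$$\mathrm{KL}(Q_d\|P)\ge\frac{2\Lambda^2}{25n_1}-\ln\frac{2\sqrt{n_1}}\delta .$$
For $\Lambda\gg\sqrt{n_1\ln n_1}$, the PB term $\sqrt{\mathrm{KL}/2n}$ is therefore at least of order $\Lambda/\sqrt{nn_1}$.

## 4. Discussion and Conclusions

We determined how much a fairness penalty costs in the generalization of the risk of a Gibbs posterior. In the private regime the cost is of order $\gamma\lambda/n$, regardless of the number and overlap of the groups. For the largest disparity between disjoint groups of arbitrary sizes, the worst case is larger by a factor of order $\ln n$. The smallest group still limits the generalization of the fairness itself.

The constants are not optimized, and for two balanced groups the earlier bounds can be numerically smaller. Theorem 3 is proved only in expectation, for disjoint cells and for $\Phi_{\max}$. We leave open whether it holds with exponential tails, or for overlapping cells and general $\Phi$.

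## Appendix A. State-of-the-art results

The three theorems below are used only for comparison.

**Theorem 5** ([2, 22]). *Let $n\ge8$, and let $P$ be independent of the sample. With probability at least $1-\delta$, for all $Q$,*
$$|R(G_Q)-\widehat R(G_Q)|\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(2\sqrt n/\delta)}{2n}}.$$

**Theorem 6** ([1, Theorem 3], risk part). *Let $k=2$, and put $e_j=\sqrt{\ln(2\sqrt j/\delta)/(2j)}$,*
$$a=\frac\gamma{\sqrt{2n}}+\frac\Lambda{\sqrt{2n_1}}+\frac\Lambda{\sqrt{2n_2}},\qquad b=2\gamma e_n+2\Lambda(e_{n_1}+e_{n_2}).$$
*With probability at least $1-7\delta$, the bound of Theorem 5 holds for $Q_d$ with $(a+\sqrt b)^2$ in place of the divergence.*

**Theorem 7** ([15, Theorem 3.4]). *Let $Q_d\propto e^{-H(\cdot,d)}\pi$, where replacing one point changes $H$ by at most $c$. With probability at least $1-\delta$, a draw $h\sim Q_d$ satisfies $R(h)-\widehat R(h)\le c+\sqrt{\ln(1/\delta)/(2n)}$.*

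The proofs use Hoeffding's lemma, Hoeffding's inequality, and the following Chernoff bounds [16]. If $X$ is binomial or Poisson, then $\mathbb P\{X\le\mathbb EX/2\}\le e^{-\mathbb EX/8}$, and $\mathbb P\{X\ge2a\}\le e^{-a/3}$ for $a\ge\mathbb EX$.

## Appendix B. Proofs

### Appendix B.1. Proof of Theorem 1

Let $x=(x_1,\dots,x_N)$ have independent coordinates $x_i\sim\mu_i$ in spaces $\mathcal Z_i$. Write $x^{i,z}$ for $x$ with $x_i$ replaced by $z\in\mathcal Z_i$.

**Lemma 1.** *Let $H(h,x)$ be bounded, and let $Q_x\propto e^{-H(\cdot,x)}\pi$. Suppose that, for all $h$ and $x$:*

*(i) $|H(h,x)-H(h,x^{i,z})|\le9/20$ for all $i$ and $z$;*

*(ii) $\sum_i\mathbb E_{z\sim\nu_i}\big(H(h,x)-H(h,x^{i,z})\big)_+\le L$ for all probability measures $\nu_i\le e^{\theta_0}\mu_i$.*

*For functions $u_i(h,\cdot)$ with values in $[0,1]$, put $\Gamma=\sum_i\big(\mathbb E_{\mu_i}u_i(h,\cdot)-u_i(h,x_i)\big)$. Then, for $|\theta|\le\theta_0$,*
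$$\ln\mathbb E_x\mathbb E_{h\sim Q_x}e^{\theta\Gamma}\le4L|\theta|+N\theta^2/8 .$$
*The same bound holds with $\mathbb E_{h\sim Q_x}\Gamma$ in place of $\Gamma$.*

*Proof.* Put $c=9/20$ and $V(x)=-\ln\int e^{-H(h,x)}\pi(dh)$. Then $V$ satisfies (i). For $x'=x^{i,z}$,
$$V(x)-V(x')=\ln\mathbb E_{Q_x}e^{H(h,x)-H(h,x')}\le\frac{e^c-1}c\,\mathbb E_{Q_x}\big(H(h,x)-H(h,x')\big)_+ .$$
So $V$ satisfies (ii) with constant $L(e^c-1)/c$.

Replacing $u_i$ by $1-u_i$ if necessary, assume $\theta\ge0$. Fix $h$, and let $q(x)=e^{V(x)-H(h,x)}$ be the posterior density at $h$. For $t\in[0,\theta]$, define $\nu_i\propto e^{-tu_i}\mu_i$ and $\nu=\bigotimes_i\nu_i$. Then $\nu_i\le e^{\theta_0}\mu_i$, and
$$\frac d{dt}\ln\frac{\mathbb E[qe^{t\Gamma}]}{\mathbb E[e^{t\Gamma}]}=\frac{\mathrm{Cov}_\nu(q,\Gamma)}{\mathbb E_\nu q}.\tag{B.1}$$

Draw $x\sim\nu$ and $z\sim\nu_i$ independently, and let $q_i,H_i,V_i$ denote values at $x^{i,z}$. The pair $(x,x^{i,z})$ is exchangeable. Using this twice, together with $|a-b|\le\frac{a+b}2|\ln a-\ln b|$, we get
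$$\begin{aligned}
\mathrm{Cov}_\nu(q,\Gamma)&=\frac12\sum_i\mathbb E\big[(q-q_i)(u_i(z)-u_i(x_i))\big]\\
&\le\frac14\sum_i\mathbb E\big[(q+q_i)(|H-H_i|+|V-V_i|)\big]\\
&=\frac12\sum_i\mathbb E\big[(q+q_i)\big((H-H_i)_++(V-V_i)_+\big)\big]\\
&\le\frac{1+e^{2c}}2\Big(1+\frac{e^c-1}c\Big)L\,\mathbb E_\nu q\;\le\;4L\,\mathbb E_\nu q .
\end{aligned}$$
The last line uses $q_i\le e^{2c}q$ and (ii) for $H$ and $V$.

Integrating (B.1) and applying Hoeffding's lemma gives
$$\mathbb E[qe^{\theta\Gamma}]\le e^{4L\theta+N\theta^2/8}\,\mathbb Eq .$$
Now integrate over $h\sim\pi$, using $\int q\,d\pi=1$. The last assertion follows from Jensen's inequality. ∎

*Proof of Theorem 1.* Put $u=\ln(8/\delta)$. We may assume $\gamma\le n/4$ and $u\le n/4$, since otherwise (3) is trivial.

*Step 1: setting aside the light cells.* Let $m_0=20\Lambda+8\ln(2k/\delta)$. Call a cell *light* if $np_g<m_0$, and *heavy* otherwise. Let $A$ be the union of the light cells, with true mass $p$ and empirical mass $\widehat p$. Let $E$ be the event that

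- $n_g\ge np_g/2$ for every heavy cell,
- $n_g<2m_0$ for every light cell, and
- $|p-\widehat p|\le\sqrt{u/(2n)}$.

Then $\mathbb P(E^c)\le ke^{-m_0/8}+2e^{-u}\le3\delta/4$. On $E$ we have $n\widehat p\le n_{\rm s}$.

Condition on the positions and values of the points in $A$. The other $N=n(1-\widehat p)$ points, denoted by $x$, are i.i.d. from $\mu'=\mu(\cdot\mid A^c)$. If $N=0$ or $N>2n(1-p)$, then $1\le\widehat p+2|p-\widehat p|$, so (3) holds on $E$. In the remaining case, $N\mu'(C_g)\le2np_g$ for all $g$.

*Step 2: a regularized objective.* For a heavy cell, put $m_g=\lceil np_g/2\rceil\ge10\Lambda$ and
$$\widetilde r_g=\frac{n_g\widehat r_g}{\max\{n_g,m_g\}}.$$
For a light cell, put $\widetilde r_g=\widehat r_g$, which does not depend on $x$. Let $H=\gamma\widehat R+\Lambda\Phi(\widetilde r)$. On $E$, the posterior defined by $H$ equals (1).

For a heavy cell,
$$|\widetilde r_g(x)-\widetilde r_g(x^{i,z})|\le\frac{\mathbb 1\{x_i\in C_g\text{ or }z\in C_g\}}{\max\{n_g(x),m_g\}}.\tag{B.2}$$
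Indeed, if the denominator of $\widetilde r_g$ does not change, its numerator changes by at most one. If it does change, the two values are ordinary averages over nested sets of $j-1$ and $j$ points, with $j\ge\max\{n_g(x),m_g\}$. Such averages differ by at most $1/j$.

By (B.2), the increments of $H$ are at most $1/4+1/5$, which is (i). For (ii), let $w$ be a subgradient of $\Phi$ at $\widetilde r(x)$. It does not depend on $i$ or $z$, and convexity gives
$$\big(H(h,x)-H(h,x^{i,z})\big)_+\le\frac\gamma n+\Lambda\sum_g|w_g|\,|\widetilde r_g(x)-\widetilde r_g(x^{i,z})|.\tag{B.3}$$
If $\nu_i\le\sqrt e\,\mu'$, the sum in (ii) is therefore at most
$$\gamma+\Lambda\sum_{g\text{ heavy}}|w_g|\Big(1+\frac{2\sqrt e\,np_g}{m_g}\Big)\le\gamma+2(1+4\sqrt e)\Lambda\le\gamma+16\Lambda=:L .$$

*Step 3: conclusion.* Apply Lemma 1 with $u_i=\ell$ and $\theta=\pm\sqrt{u/n}$, so that $|\theta|\le1/2$. By Markov's inequality, for the posterior defined by $H$,
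$$|\Gamma|\le4L+\tfrac98\sqrt{nu}$$
except with probability $2e^{-u}=\delta/4$.

Let $R'$ be the risk under $\mu'$. Let $R_A$ and $\widehat R_A$ be the true and empirical risks conditional on $A$, set to zero when undefined. Then
$$R-\widehat R=\frac\Gamma n+\widehat p\,(R_A-\widehat R_A)+(p-\widehat p)(R_A-R').$$
On $E$, this yields (3), because $9/8+1/\sqrt2<2$. ∎

### Appendix B.2. Proof of Theorem 2

*Proof.* We may assume $\gamma\le n/4$. Condition on the cell of every point, and on the values of all points outside the cells of $J$. The remaining $n_J$ points are independent. Replacing a point within cell $g$ changes only $\widehat r_g$, and by at most $1/n_g$.

Hence $H=\gamma\widehat R+\Lambda\widehat F$ satisfies (i). By the subgradient argument of (B.3), it satisfies (ii) for every $\theta_0$, with $L=\gamma n_J/n+2\Lambda$.

Fix signs $\sigma\in\{\pm1\}^J$. Take $u_i=\phi$ on the cells with positive sign and $u_i=1-\phi$ on the others. Lemma 1 with $\theta=\sqrt{8u/n_J}$ gives
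$$\sum_{g\in J}\sigma_gn_g(r_g-\widehat r_g)\le4L+\sqrt{n_Ju/2}$$
except with probability $e^{-u}$. A union bound over $\sigma$ proves (4).

If $m<10\Lambda$, then (5) follows from $|F-\widehat F|\le2$. Otherwise, apply (4) to each single cell with $\delta/k$ in place of $\delta$, and use the Lipschitz property of $\Phi$. ∎

### Appendix B.3. Proof of Theorem 3

*Proof.* For (6) we may assume $\Lambda\le n$. Put $\eta=\gamma/n$, $a_g=np_g$, $\mu_g=\mu(\cdot\mid C_g)$ and $\omega(j)=\min\{1,\Lambda/j\}$. For a sample $d$ of any size, including $d^{\setminus n}$ in (6), the posterior is understood to be $Q_d\propto e^{-H(\cdot,d)}\pi$ with the same weight $\eta$ per observation:
$$H(h,d)=\eta\sum_{z\in d}\ell(h,z)+\Lambda(M_++M_-),\qquad M_\pm(h,d)=\max_g(\pm\widehat r_g).$$
For samples of size $n$ this is (1).

*Step 1: only increases of the maxima matter.* Let
$$K(d,d')=\mathbb E_{Q_d}\min\{1,(H(h,d')-H(h,d))_+\}.$$
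If $d$ has the larger normalizing constant, then
$$1-\mathrm{TV}(Q_d,Q_{d'})\ge\mathbb E_{Q_d}e^{-(H(h,d')-H(h,d))_+}\ge1-K(d,d').$$
So in all cases $\mathrm{TV}(Q_d,Q_{d'})\le K(d,d')+K(d',d)$.

Suppose $d'$ is obtained by adding or removing one point of a cell, and let $j$ be the larger of the two sizes of that cell. Its empirical rate moves by at most $1/j$, so
$$K(d,d')\le\eta+\omega(j)\sum_\pm Q_d\{M_\pm(h,d')>M_\pm(h,d)\}.$$
For a point outside all cells, $K(d,d')\le\eta$.

Fix a sign and write $M=M_\pm$. Let $d-z_g$ be $d$ without its last point in $C_g$, and define
$$Y_\pm(h,d)=\sum_g a_g\,\omega(n_g+1)\,\mu_g\{z:M(h,d+z)>M(h,d)\}+\sum_{g:\,n_g\ge1}n_g\,\omega(n_g)\,\mathbb 1\{M(h,d-z_g)>M(h,d)\}.$$
Let $\mathbb E_j$ refer to an i.i.d. sample of size $j$ and to $h\sim Q_d$. The posterior is symmetric in the sample, and the points within a cell are exchangeable. Hence
$$n\beta\le2\gamma+\sum_\pm\big(\mathbb E_{n-1}Y_\pm+\mathbb E_nY_\pm\big).\tag{B.4}$$
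Also $Y_\pm\le2n$ on samples of size at most $n$.

*Step 2: one optional point per cell.* Let the sample size now be Poisson with mean $n$. The lists of points in the different cells and outside them are then independent, and $n_g$ is Poisson with mean $a_g$.

Fix a parity, and let $j_g$ be the element of $\{n_g,n_g+1\}$ with that parity. Call $g$ *active* if $j_g\ge1$. For an active cell, let $t_g$ be its $j_g$-th point, or $\varnothing$ if it has only $j_g-1$ points. Let $\mathcal F$ be generated by all the $j_g$, the first $j_g-1$ points of each active cell, and the points outside the cells.

We have $\mathbb P\{n_g=j\}/\mathbb P\{n_g=j-1\}=a_g/j$. So, given $\mathcal F$, the $t_g$ are independent with laws
$$\rho_g=\frac{j_g\delta_\varnothing+a_g\mu_g}{j_g+a_g}.$$
Let $v_g(h,t)$ be the value of $\pm\widehat r_g$ when $t_g=t$, and put
$$\tau_g=\rho_g\{t:v_g(h,t)>M(h,d)\},\qquad w_g=(j_g+a_g)\,\omega(j_g).$$
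For the parity with $j_g=n_g+1$, the product $w_g\tau_g$ bounds the term of cell $g$ in the first sum of $Y_\pm$. For the other parity, it bounds the term in the second sum. Therefore
$$Y_\pm\le\sum_{\text{parities}}\ \sum_{g\text{ active}}w_g\tau_g.\tag{B.5}$$

*Step 3: few cells can raise the maximum.* Let $J$ be a nonempty $\mathcal F$-measurable set of active cells, and put
$$\Delta_J=\eta|J|+\frac{2\Lambda}{\min_{g\in J}j_g}.$$
We claim that, for $s>0$ and $h\sim Q_d$,
$$\mathbb P\Big\{\sum_{g\in J}\tau_g\ge2\Delta_J+s\Big\}\le e^{-s}.\tag{B.6}$$

Condition on $\mathcal F$ and on the $t_g$ with $g\notin J$. First let $h$ be fixed. Put
$$T(y)=\sum_{g\in J}\rho_g\{v_g>y\},\qquad M_J=\max_{g\in J}v_g(h,t_g)\le M .$$
By independence, the distribution function $\Psi$ of $M_J$ satisfies $\Psi\le e^{-T}$. Thus
$$\sum_{g\in J}\tau_g=T(M)\le T(M_J)\le-\ln\Psi(M_J).$$
Since $\mathbb P\{\Psi(M_J)\le e^{-y}\}\le e^{-y}$, the sum is at least $y$ with probability at most $e^{-y}$.

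Next, let all the $t_g$ with $g\in J$ vary at once. Each of the corresponding $\widehat r_g$ stays in an interval of length $1/j_g$. Each maximum therefore varies by at most $1/\min_{g\in J}j_g$, and $H$ varies by at most $\Delta_J$. It follows that $Q_d\le e^{2\Delta_J}Q_{d^0}$, where $d^0$ has $t_g=\varnothing$ for all $g\in J$. The measure $Q_{d^0}$ is fixed under the conditioning. Integrating the bound for fixed $h$ against it proves (B.6).

*Step 4: summing over cell sizes.* Take $s=3\ln n$. For each parity, at most $k$ distinct nonempty sets have the form $J_y=\{g\text{ active}:w_g>y\}$, and they are $\mathcal F$-measurable. By (B.6) and the Chernoff bound, outside an event of probability $3ke^{-s}\le3n^{-2}$ we have both

- $\sum_{g\in J_y}\tau_g\le2\Delta_{J_y}+s$ for all these sets and both parities, and
- $a_g\le2n_g+8s$ for all $g$.

The second property gives $w_g\le3\min\{j_g,\Lambda\}+8s$. So $J_y$ is empty for $y\ge3\Lambda+8s$, and every $g\in J_y$ has $j_g\ge\max\{1,(y-8s)/3\}$. If the sample has at most $n$ points, then also
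$$\int_0^\infty|J_y|\,dy=\sum_gw_g\le\sum_g(n_g+1+a_g)\le3n .$$
Consequently
$$\begin{aligned}
\sum_gw_g\tau_g&=\int_0^{3\Lambda+8s}\sum_{g\in J_y}\tau_g\,dy\\
&\le6\gamma+4\Lambda\int_0^{3n+8s}\frac{dy}{\max\{1,(y-8s)/3\}}+s(3\Lambda+8s)\\
&=6\gamma+4\Lambda(8s+3+3\ln n)+s(3\Lambda+8s).
\end{aligned}$$

Each of the sample sizes $n-1$ and $n$ has Poisson probability $e^{-n}n^n/n!\ge1/(e\sqrt n)$. After conditioning on either size, the exceptional event contributes at most $2n\cdot3n^{-2}\cdot e\sqrt n\le6e$ to the mean of $Y_\pm$. With (B.4) and (B.5), this proves (6).

*Step 5: from stability to generalization.* Take a set $B$ of positive mass and a function $u(h,z)\in[0,1]$. Put
$$\xi_i=\mathbb 1\{z_i\in B\}\big(\mathbb E[u(h,z)\mid z\in B]-u(h,z_i)\big),\qquad\Gamma=\sum_i\xi_i .$$
Let $b=\sqrt{n\mu(B)}$, and let $\chi(y)$ be $y/b$ clipped to $[-1,1]$. Then $|\Gamma|\le b/4+\sum_i\xi_i\chi(\Gamma)$.

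In the expectation of the $i$-th term, replace $Q_d$ by $Q_{d^{\setminus i}}$. This costs at most $2\,\mathbb E[\mathbb 1\{z_i\in B\}\mathrm{TV}(Q_d,Q_{d^{\setminus i}})]$. After the replacement, $z_i$ is independent of $(h,d^{\setminus i})$, so $\mathbb E[\xi_i\chi(\Gamma-\xi_i)]=0$. The term is then at most $\mathbb E\xi_i^2/b\le\mu(B)/(4b)$. Hence
$$\mathbb E|\Gamma|\le\frac b2+2n\,\mathbb E\big[\mathbb 1\{z_n\in B\}\mathrm{TV}(Q_d,Q_{d^{\setminus n}})\big].$$
The choice $B=\mathcal Z$, $u=\ell$ gives the first bound in (7) for the RLA. For the second, take $B=C_g$ and $u=\phi$, sum over $g$, and use $\sum_g\sqrt{p_g}\le\sqrt k$. Jensen's inequality gives both bounds for the RC. ∎

### Appendix B.4. Proof of Theorem 4

*Proof of (a).* Let $C_1$ and the negative class be uniform on two disjoint sets of $n^3$ inputs each. Let $\mathcal H$ consist of all labelings of these inputs, each extended so as to be correct on the other cells. Then $F=r_1$ and $\widehat F=\widehat r_1$, so the posterior is a product over the inputs.

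With probability at least $1-1/n$, none of these inputs occurs twice in the sample. An unseen input is misclassified with posterior probability $1/2$. A seen input is misclassified with probability $\frac12-\frac12\tanh(y/2)$, where $y=\gamma/n+\Lambda/n_1$ in $C_1$ and $y=\gamma/n$ in the negative class.

Let $p_-$ be the mass of the negative class. The constant part $1/2$ contributes
$$\xi=\frac12\Big(p_1+p_--\frac{n_1+n_-}n\Big)$$
to $R(G)-\widehat R(G)$. Each seen input has empirical mass $1/n$ and true mass at most $n^{-3}$. It therefore contributes in addition at least
$$\frac{1-n^{-2}}{2n}\tanh\frac y2\ge\frac{\min\{1,y\}}{5n}.$$
Summing over the seen inputs gives the risk bound. In the same way, $r_1(G)-\widehat r_1(G)=(1-n_1/n^3)\cdot\frac12\tanh(y/2)$, which gives the fairness bound. ∎

*Proof of (b).* Define $v$ by $v^2e^v=2n/\Lambda$, and let $K=\lfloor n/(4v)\rfloor$. As $n\to\infty$,
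$$v\sim(1-\alpha)\ln n,\qquad Ke^{-v}\sim v\Lambda/8,\qquad Ke^{-v}\le v\Lambda/8 .$$

*Step 1: construction.* All labels are positive, and $\ell(h,z)=\min\{1,(1-yh(x))_+\}$. Each of $K$ groups has a common input of mass $v/n$ and a rare input of mass $1/(vn)$. One further group carries the remaining mass, and every classifier equals $1$ on it.

Classifiers are indexed by $b\in\{0,1\}^K$. If $b_g=0$, the classifier equals $1$ on the common input of group $g$ and $-1$ on its rare input. If $b_g=1$, it equals $1/2$ on both. Let $U_g$ and $S_g$ be the sample counts of the common and rare input. Then
$$\widehat F(b)=\max_{g:\,b_g=0}\frac{S_g}{S_g+U_g},$$
where $0/0$ and the empty maximum are zero.

*Step 2: the posterior as a mixture.* Write
$$e^{-\Lambda\widehat F}=\int_0^\infty\Lambda e^{-\Lambda u}\,\mathbb 1\{\widehat F\le u\}\,du .$$
This expresses $Q_d$ as a mixture over $u$ of product measures. Call $g$ *forced* if $S_g>u(S_g+U_g)$. Given $u$, the probability of $b_g=1$ is $\sigma_u(S_g,U_g)$, where
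$$\sigma_u(S,U)=\begin{cases}1,&S>u(S+U),\\ \sigma(S,U),&\text{otherwise,}\end{cases}\qquad \sigma(S,U)=\frac1{1+e^{\gamma(U-S)/(2n)}}.$$
The mixing density is proportional to $\Lambda e^{-\Lambda u}\prod_{g\text{ forced}}\sigma(S_g,U_g)$.

Let $N$ be the number of groups with $S_g>U_g$. For $u\ge1/2$ the product is at least $2^{-N}$. Hence
$$\mathbb P\{u\ge1\mid d\}\le2^Ne^{-\Lambda/2}.\tag{B.7}$$
For the component with parameter $u$, the quantity $n(R-\widehat R)$ equals $\Gamma_u=\sum_g\zeta_u(S_g,U_g)$, where
$$\zeta_u(S,U)=\Big(\frac1v-S\Big)+\frac{\sigma_u(S,U)}2\Big[(v-U)+\Big(S-\frac1v\Big)\Big].$$

*Step 3: the mean under Poisson sampling.* Let the sample size be Poisson with mean $n$. Then all counts are independent, and $U_g$ and $S_g$ are Poisson with means $v$ and $1/v$. We have
$$\mathbb P\{S>U\}\le\sum_{j\ge0}e^{-v}\frac{v^j}{j!}\cdot\frac{v^{-j-1}}{(j+1)!}\le\frac{2e^{-v}}v .$$
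So $\mathbb EN\le\Lambda/4$, and $N\le\Lambda/2$ except with probability $e^{-\Lambda/12}$.

A Poisson variable $X$ satisfies $\mathbb E[X\psi(X)]=\mathbb EX\cdot\mathbb E\psi(X+1)$. Therefore
$$\mathbb E\zeta_u=\frac v2\,\mathbb E[\sigma_u(S,U)-\sigma_u(S,U+1)]+\frac1{2v}\,\mathbb E[\sigma_u(S+1,U)-\sigma_u(S,U)].$$
For $u<1$, the function $\sigma_u$ is nondecreasing in $S$ and nonincreasing in $U$, so both integrands are nonnegative. Keep only $(S,U)=(1,0)$ in the first expectation and $(S,U)=(0,1)$ in the second. The terms $\sigma_u(1,1)$ cancel, and
$$\mathbb E\zeta_u\ge\tfrac12e^{-v-1/v}\,[\sigma_u(1,0)-\sigma_u(0,1)]\ge\tfrac14e^{-v-1/v}.$$
Thus $\mathbb E\Gamma_u\ge(1-o(1))\,v\Lambda/32$, uniformly over $u<1$.

*Step 4: concentration.* Set $\zeta_u$ to zero whenever $S$ or $U$ exceeds $\ln^2n$. Both counts have mean at most $\ln n$. So this truncation affects some group with probability $e^{-\Omega(\ln^2n)}$, and it changes each $\mathbb E\Gamma_u$ by $o(1)$.

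The truncated summands are $O(\ln^2n)$, and as $u$ varies they form only $O(\ln^4n)$ distinct functions. By Hoeffding's inequality and a union bound, all the truncated sums are within $\sqrt n\ln^3n=o(\Lambda)$ of their means, except with probability $e^{-\Omega(\ln^2n)}$.

Conditioning on the sample size being $n$ multiplies failure probabilities by at most $e\sqrt n$. Hence, for large $n$ and with probability at least $1-1/n$, we have $N\le\Lambda/2$ and $\Gamma_u\ge v\Lambda/40$ for all $u<1$. By (B.7), the components with $u\ge1$ have total weight at most $(2/e)^{\Lambda/2}$, and they satisfy $|\Gamma_u|\le n$. Averaging over $u$ and using $v\sim(1-\alpha)\ln n$ completes the proof. ∎
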